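\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\XX}{\mathtt{X}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\EF}{\mathrm{EF}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\Fin}{\mathrm{FinRep}}

\title{Representation and undecidability theorems for actual powers of mixed actions over general concurrent game frames}
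\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{actual power} of a coalition is the exact set of outcomes that one of its joint actions leaves possible. Chen, Ju, and {\AA}gotnes characterized actual powers for two agents in the eight classes of game frames given by seriality, independence, and determinism, and showed that their conditions do not suffice for three agents. Their counterexample turns on an agent who has two powers but not their union, which she could obtain by tossing a coin. We ask what the laws of actual power become when actions may be mixed and we record only which outcomes are possible.

Fix any finite set of at least two agents. If the members of a coalition \emph{share} their randomness, we obtain representation theorems for all eight classes, with conditions that can be checked in polynomial time on explicitly listed finite frames. If they randomize \emph{privately}, the classes split three ways. The two classes assuming neither independence nor determinism have an equally simple representation theorem. For the two assuming independence but not determinism, representability of finite frames is decidable and NP-hard. For the four deterministic classes it is undecidable, already for two agents, and finitely many states can require infinitely many actions. Satisfiability in Socially Friendly Coalition Logic with mixed actions is undecidable in these last four cases and PSPACE-complete in the other twelve.
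\end{abstract}

\section{Introduction}

\subsection{Actual powers and mixed actions}

A joint action of a coalition in a concurrent game leaves a certain set of outcomes possible. That set is an \emph{actual power} of the coalition, and its supersets are \emph{alpha powers}. A representation theorem says which assignments of families of sets to coalitions arise from games. For alpha powers in standard games, the answer is due to Pauly~\cite{Pau02} and to Goranko, Jamroga, and Turrini~\cite{GJT13}.

Chen, Ju, and {\AA}gotnes~\cite{CJA26a} give the answer for the actual powers of two agents. They treat the eight classes of general concurrent game frames of Li and Ju~\cite{LJ25,LJ26}, in which each of seriality, independence of agents, and determinism may be assumed or not. They also exhibit a three-agent neighborhood frame that meets their four basic conditions and comes from no game. The contradiction is that agent $a$ has exactly two actual powers, $P$ and $Q$, while any representing game would give her one containing $P\cup Q$.

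But $a$ can leave exactly $P\cup Q$ open by tossing a coin between her two actions. This suggests a question: \emph{what are the laws of actual power when actions may be mixed, and is the restriction to two agents then still needed?} The question does not arise for alpha powers, since whatever a lottery guarantees is guaranteed by each action in its support.

\subsection{Shared powers versus private powers}

A coalition can mix in two ways. With a common source of randomness, it can draw from an arbitrary set of joint actions. If each member randomizes alone, it draws from a product of sets of individual actions. We call the resulting outcome sets \emph{shared powers} and \emph{private powers}.

\begin{example}[Four notions of power]
In the following games, $a$ picks a row and $b$ picks a column.
\[
\G_1=\begin{pmatrix}t_1&t_2\\ t_3&t_4\end{pmatrix}\qquad
\G_2=\begin{pmatrix}u&u\\ v&w\end{pmatrix}\qquad
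\G_3=\begin{pmatrix}u&u\\ v&w\\ u&w\end{pmatrix}
\]
In $\G_1$, the coalition $\{a,b\}$ has four actual powers, nine private powers, and fifteen shared powers. For instance, leaving exactly $\{t_1,t_4\}$ open takes a common coin. The games $\G_2$ and $\G_3$ give every coalition the same alpha powers. Yet $\{u,w\}$ is a power of $a$ in $\G_3$, and no lottery of $a$ yields it in $\G_2$. So the powers of mixed actions retain information that alpha powers lose.
\end{example}

\subsection{Earlier representation results}

Van Benthem, Bezhanishvili, and Enqvist~\cite{BBE19} characterize the actual powers of two individual players, and Ciardelli~\cite{Cia26} does so for any finite number of individuals. Neither result covers larger coalitions. The sequel~\cite{CJA26b} to~\cite{CJA26a} covers all coalitions of a finite agent set. For the four classes without independence, its conditions concern covers by tuples of powers. For the classes with independence, they concern auxiliary indices that stand for action profiles. All these results are about pure actions.

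Shared and private randomization in concurrent games are compared by Brice et al.~\cite{BHM26a,BHM26b}, who study how to solve and model check a given game. We know of no earlier treatment of the representation problem for either kind of mixed actual power.

\subsection{Our work}

For every fixed finite set of at least two agents, we prove the following classification. The complexity statements concern the problem of deciding whether an explicitly listed finite neighborhood frame comes from a game frame of the class. The letters $\mathtt S$, $\mathtt I$, and $\mathtt D$ stand for seriality, independence, and determinism.
\[
\begin{array}{l|l|l}
\text{class}&\text{shared powers}&\text{private powers}\\ \hline
\epsilon,\ \mathtt S&\text{explicit conditions, in P}&\text{explicit conditions, in P}\\
\mathtt I,\ \mathtt{SI}&\text{explicit conditions, in P}&\text{decidable, NP-hard}\\
\mathtt D,\ \mathtt{SD},\ \mathtt{ID},\ \mathtt{SID}&\text{explicit conditions, in P}&\text{not recursively enumerable}
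\end{array}
\]
Thus shared randomness removes the two-agent restriction. The four conditions of~\cite{CJA26a}, together with closure under unions, suffice for the class of all frames, and each further assumption corresponds to one further condition on powers. Private randomness has the opposite effect on standard games: even two agents have no effective representation theorem.

The sections are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} defines the frames and the powers, and gives two constructions on games.
\item Section~\ref{sec:shared} proves the eight representation theorems for shared powers.
\item Section~\ref{sec:private} treats private powers in the four classes without determinism.
\item Section~\ref{sec:undec} proves undecidability in the four classes with determinism.
\item Section~\ref{sec:logic} classifies the satisfiability problem of Socially Friendly Coalition Logic under both readings.
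\item Section~\ref{sec:concl} contains closing remarks.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We first recall the game frames, then define the three kinds of power and the corresponding notions of representation, and finally record two auxiliary constructions. Throughout, $\AG$ is a fixed finite set of $n\ge2$ agents, and its subsets are \textbf{coalitions}. We write $a$ for $\{a\}$ and $ab$ for $\{a,b\}$. We assume the axiom of choice.

\subsection{General concurrent game frames}

\begin{definition}[Local games and frames]
A \textbf{local game} over a nonempty set $\ST$ of states is a pair $\G=((A_i)_{i\in\AG},o)$, where each $A_i$ is a nonempty set of actions and $o:\prod_{i\in\AG}A_i\to\mathcal P(\ST)$. The \textbf{joint actions} of $C$ are the members of $A_C=\prod_{i\in C}A_i$, and those of $\AG$ are called \textbf{profiles}. Put
\[
\out_C(\sigma_C)=\bigcup\{o(\sigma)\mid\sigma\in A_\AG,\ \sigma|_C=\sigma_C\}.
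\]
A joint action is \textbf{available} if this set is nonempty. The game is
\begin{itemize}
\item \textbf{serial} if every coalition has an available joint action;
\item \textbf{independent} if the union of available joint actions of two disjoint coalitions is always available;
\item \textbf{deterministic} if $|o(\sigma)|\le1$ for every profile $\sigma$.
\end{itemize}
A \textbf{general concurrent game frame}, or simply a game frame, assigns a local game over $\ST$ to every $s\in\ST$.
\end{definition}

This is the notion of~\cite{CJA26a}, presented state by state. To obtain a single action set, take the union of all the local ones and give the additional profiles the outcome $\emptyset$. Let $\ES=\{\epsilon,\mathtt S,\mathtt I,\mathtt D,\mathtt{SI},\mathtt{SD},\mathtt{ID},\mathtt{SID}\}$. For $\XX\in\ES$, an \textbf{$\XX$-game} is a local game with at least the properties named in $\XX$. A \textbf{game $\XX$-frame} has an $\XX$-game at every state.

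The \textbf{successor set} of a local game is $T=\out_\emptyset(\emptyset)$. The game is \textbf{void} if $T=\emptyset$, and \textbf{total} if all profiles are available. A game is serial exactly when it is not void. Void games are independent and deterministic, and total games are independent. Conversely, a nonvoid independent game becomes total when its unavailable individual actions are deleted. This deletion changes none of the powers defined next.

\subsection{Actual, shared, and private powers}

\begin{definition}[Lotteries and powers]
A \textbf{shared lottery} of $C$ is a nonempty set $S\subseteq A_C$. It is a \textbf{private lottery} if $S=\prod_{i\in C}S_i$ for sets $S_i\subseteq A_i$, called its \textbf{sides}. Its outcome is $\out_C(S)=\bigcup_{\sigma_C\in S}\out_C(\sigma_C)$.

The \textbf{actual}, \textbf{private}, and \textbf{shared powers} of $C$ are the nonempty outcomes of its joint actions, private lotteries, and shared lotteries, respectively. They form the families $\EF^\ac_C\subseteq\EF^\pr_C\subseteq\EF^\sh_C$. In a game frame, $\EF^\kappa_C(s)$ refers to the local game at $s$.
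\end{definition}

So $\EF^\sh_C$ is the closure of $\EF^\ac_C$ under unions. Here and below, \emph{closure under unions} refers to all nonempty subfamilies.

We identify a lottery with its support. If $\ST$ is countable, every lottery contains a countable lottery of the same kind with the same outcome, so the same powers arise from discrete probability distributions. A power then consists of the states reached with positive probability against some action of the other agents. Unavailable profiles contribute no outcome to a lottery, just as they contribute none to $\out_C(\sigma_C)$.

\subsection{Representation by neighborhood frames}

\begin{definition}[Neighborhood frames and representation]
A \textbf{neighborhood frame} consists of a nonempty set $\ST$ and families $\N_C(s)\subseteq\mathcal P(\ST)$, for $C\subseteq\AG$ and $s\in\ST$. For $\kappa\in\{\sh,\pr\}$, it \textbf{$\kappa$-represents} a game frame on $\ST$ if $\N_C(s)=\EF^\kappa_C(s)$ for all $C$ and $s$.

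We write $\Rep^\kappa_\XX$ for the set of finite neighborhood frames that $\kappa$-represent some game $\XX$-frame. We write $\Fin^\kappa_\XX$ for those that $\kappa$-represent one with finitely many actions. As inputs to algorithms, frames are given by listing every $\N_C(s)$.
\end{definition}

As in~\cite{CJA26a}, we call the necessity half of a representation theorem \emph{havingness} and the sufficiency half \emph{enoughness}. Both can be proved one state at a time, so we usually fix $s$ and write $\N_C$ for $\N_C(s)$. Conditions on neighborhood frames are required at every state.

\begin{definition}[The four basic conditions \cite{CJA26a}; cumulativity]
The \textbf{basic conditions} are the following, where $C\subseteq D\subseteq\AG$.
\begin{enumerate}
\item \textbf{Triviality of the empty coalition:} $|\N_\emptyset|\le1$.
\item \textbf{Liveness:} $\emptyset\notin\N_C$.
\item \textbf{Power inclusion:} each member of $\N_D$ is contained in a member of $\N_C$.
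\item \textbf{Power decomposition:} each member of $\N_C$ is a union of members of $\N_D$.
\end{enumerate}
A neighborhood frame is \textbf{cumulative} if $\N_C\subseteq\N_D$ whenever $C\subseteq D$.
\end{definition}

\begin{fact}\label{fact:basic}\leavevmode
\begin{enumerate}
\item In a cumulative frame satisfying the basic conditions, either all $\N_C$ are empty, or $\N_\emptyset=\{T\}$ for some $T$ and every $\N_C$ is a family of nonempty subsets of $T$ containing $T$.
\item A frame that $\sh$-represents or $\pr$-represents a game frame is cumulative and satisfies the basic conditions.
\end{enumerate}
\end{fact}

\begin{proof}
(1) If some $\N_C$ is nonempty, inclusion and triviality give $\N_\emptyset=\{T\}$, with all powers contained in $T$. Liveness and cumulativity give the rest.

(2) Triviality and liveness hold by definition. For $C\subseteq D$, we have $\out_C(S)=\out_D(S\times A_{D\setminus C})$, and the second lottery is private if the first is. This gives cumulativity, hence decomposition. In a nonvoid game, the successor set is therefore a power of every coalition, which gives inclusion. A void game has no powers.
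\end{proof}

\subsection{Auxiliary facts about local games}

The first construction is the familiar modulo game. It appears in~\cite{Pau02}, and in almost the present form in the proof of~\cite[Theorem~2.2]{Cia26}.

\begin{fact}[Determinization]\label{fact:det}
For every local game $\G$ with successor set $T$, there is a deterministic local game $\G^d$ such that:
\begin{enumerate}
\item each $C\ne\AG$ has the same shared powers, and the same private powers, in $\G^d$ as in $\G$;
\item the shared powers of $\AG$ in $\G^d$ are all the nonempty subsets of $T$;
\item $\G^d$ is serial if $\G$ is, and independent if $\G$ is.
\end{enumerate}
\end{fact}

\begin{proof}
If $\G$ is void, take $\G^d=\G$. Otherwise give $T$ the structure of an abelian group, and fix a surjection $\pi_X:T\to X$ for each nonempty $X\subseteq T$. Agent $i$ has the actions $A_i\times T$. The profile $(\sigma_i,g_i)_{i\in\AG}$ has outcome $\{\pi_{o(\sigma)}(\sum_ig_i)\}$ if $o(\sigma)\ne\emptyset$, and outcome $\emptyset$ otherwise.

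A joint action $(\sigma_C,g_C)$ is available exactly when $\sigma_C$ is, which gives (3). If $C\neq\AG$, an agent outside $C$ can give the sum any value, so $(\sigma_C,g_C)$ has outcome $\out_C(\sigma_C)$. Forgetting the group elements maps the lotteries of either kind in $\G^d$ onto those of the same kind in $\G$. This gives (1). Finally, the actual powers of $\AG$ are the singletons of $T$, which gives (2).
\end{proof}

The second construction turns selected lotteries into pure actions.

\begin{fact}[Compression]\label{fact:comp}
Let $\G$ be a local game. For each $i$, let $L_i$ be a family of nonempty subsets of $A_i$ with $A_i\in L_i$. Let $\G[L]$ be the game with action sets $L_i$ in which the profile $(S_i)_{i\in\AG}$ has outcome $\out_\AG(\prod_iS_i)$. Then:
\begin{enumerate}
\item in $\G[L]$, the joint action $(S_i)_{i\in C}$ has outcome $\out_C(\prod_{i\in C}S_i)$, computed in $\G$;
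\item every private (resp.\ shared) power of $C$ in $\G[L]$ is a private (resp.\ shared) power of $C$ in $\G$;
\item $\G[L]$ is serial if $\G$ is, and total if $\G$ is.
\end{enumerate}
\end{fact}

\begin{proof}
Among the extensions of $(S_i)_{i\in C}$, the one in which each $j\notin C$ plays $A_j$ has the largest outcome. This gives (1). By (1), a private lottery $\prod_{i\in C}L'_i$ of $\G[L]$ has outcome $\out_C(\prod_{i\in C}\bigcup L'_i)$. A shared power in $\G[L]$ is a union of private powers, so (2) follows. Item (3) follows from (1) for $C=\emptyset$ and $C=\AG$.
\end{proof}

Compression does not preserve determinism, and determinization does not preserve the private powers of $\AG$. Section~\ref{sec:undec} shows that this gap cannot be closed.

\section{Representing shared powers for finite-agent frames}\label{sec:shared}

We define eight classes of neighborhood frames, prove havingness and enoughness, and then show that the independence condition must mention all $n$ agents at once.

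\subsection{Eight classes of sh-representative neighborhood frames}

\begin{definition}[$\sh$-representative frames]
A neighborhood frame is \textbf{$\sh$-representative} if it satisfies the four basic conditions and every $\N_C$ is closed under unions.
\end{definition}

Such a frame is cumulative. Indeed, for $C\subseteq D$, a member of $\N_C$ is nonempty, so it decomposes into a nonempty subfamily of $\N_D$.

\begin{definition}[Refinement systems]
Let $C_1,\dots,C_k$ be pairwise disjoint nonempty coalitions, and let $X_j\in\N_{C_j}$. Write $C_J=\bigcup_{j\in J}C_j$. A \textbf{refinement system} for these powers is a family of sets $Z_J\in\N_{C_J}$, indexed by the nonempty $J\subseteq\{1,\dots,k\}$, such that
\[
Z_{\{j\}}=X_j\quad\text{for all }j,\qquad Z_J\subseteq Z_I\quad\text{whenever }\emptyset\ne I\subseteq J.
\]
A frame is \textbf{$k$-independent} if such a system exists for any powers of at most $k$ pairwise disjoint nonempty coalitions.
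\end{definition}

\emph{Intuitively, $Z_J$ is what remains possible when the coalitions indexed by $J$ exercise their powers together.} On $\sh$-representative frames, $2$-independence is the independence condition of~\cite{CJA26a}: the intersection of powers of two disjoint coalitions contains a power of their union.

\begin{definition}[Seriality, independence, and determinism]
An $\sh$-representative frame is
\begin{itemize}
\item \textbf{serial} if every $\N_C$ is nonempty;
\item \textbf{$\sh$-independent} if it is $n$-independent;
\item \textbf{$\sh$-deterministic} if $\{t\}\in\N_\AG$ for every $t\in\bigcup\N_\emptyset$.
\end{itemize}
It is an \textbf{$\sh$-representative $\XX$-frame} if it has those of the three properties that are named in $\XX$.
\end{definition}

\subsection{Shared havingness theorem}

\begin{theorem}[Shared havingness theorem]\label{thm:shhave}
Let $\XX\in\ES$. A neighborhood frame that $\sh$-represents a game $\XX$-frame is an $\sh$-representative $\XX$-frame.
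\end{theorem}

\begin{proof}
The basic conditions hold by Fact~\ref{fact:basic}, and shared powers are closed under unions. In a serial game, every coalition has a power. In a deterministic game, every successor is the sole outcome of some profile.

Suppose the game is independent, and let $X_j=\out_{C_j}(S_j)$ be shared powers of pairwise disjoint nonempty coalitions. Put $Z_J=\out_{C_J}(\prod_{j\in J}S_j)$. Each $S_j$ contains an available joint action, and by repeated use of independence the union of these actions over $j\in J$ is available. Hence $Z_J$ is a shared power of $C_J$. If $I\subseteq J$, every member of $\prod_{j\in J}S_j$ extends a member of $\prod_{j\in I}S_j$, so $Z_J\subseteq Z_I$.
\end{proof}

\subsection{Shared enoughness theorem}

As in Pauly's construction~\cite{Pau02}, a coalition will exercise a power by having all its members ask for it. We set this up in a form that Section~\ref{sec:private} also uses.

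Suppose that $\N_\emptyset=\{T\}$. A \textbf{claim} is a pair $(C,X)$ with $C\ne\emptyset$ and $X\in\N_C$. Give agent $i$ the actions
\begin{equation}\label{eq:actions}
A_i=\{*\}\cup\{(C,X)\mid (C,X)\text{ is a claim and }i\in C\},
\end{equation}
where $*$ is a blank action. A joint action $\sigma_E$ \textbf{endorses} $(C,X)$ if $C\subseteq E$ and all members of $C$ play $(C,X)$. Let $U(\sigma_E)$ be the set of claims it endorses. Distinct claims in $U(\sigma_E)$ have disjoint coalitions.

\begin{theorem}[Shared enoughness theorem]\label{thm:shenough}
Let $\XX\in\ES$. Every $\sh$-representative $\XX$-frame $\sh$-represents a game $\XX$-frame.
\end{theorem}

\begin{proof}
Fix a state. If all $\N_C$ are empty, then $\mathtt S\notin\XX$, and a void game will do. Otherwise let $\N_\emptyset=\{T\}$, as in Fact~\ref{fact:basic}.

\medskip\noindent\textbf{Step 1: combining claims.}
For $Y\subseteq T$, let
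\[
\mathrm{int}_C(Y)=\bigcup\{Z\in\N_C\mid Z\subseteq Y\}.
\]
By closure under unions, this set is empty or belongs to $\N_C$. For a set $K$ of claims with pairwise disjoint coalitions, let $C(K)$ be the union of these coalitions. Define $M(K)$ by recursion:
\[
M(\emptyset)=T,\qquad M(\{(C,X)\})=X,\qquad
M(K)=\mathrm{int}_{C(K)}\Bigl(\bigcap_{K'\subsetneq K}M(K')\Bigr)\quad\text{if }|K|\ge2.
\]
Then $M(K)\in\N_{C(K)}\cup\{\emptyset\}$, and $M(K)\subseteq M(K')$ whenever $K'\subseteq K$.

\medskip\noindent\textbf{Step 2: the local game.}
Let $\G$ have the actions~\eqref{eq:actions} and the outcomes $o(\sigma)=M(U(\sigma))$. A profile extending $\sigma_E$ endorses all the claims in $U(\sigma_E)$, and the extension by blanks endorses no others. Therefore
\[
\out_E(\sigma_E)=M(U(\sigma_E)).
\]
By cumulativity, this set is empty or in $\N_E$. Conversely, if $E\ne\emptyset$, each $X\in\N_E$ is obtained by letting all of $E$ play $(E,X)$. Also $\out_\emptyset(\emptyset)=T$. Thus $\G$ is serial and $\EF^\ac_E=\N_E$ for all $E$. Closure under unions gives $\EF^\sh_E=\N_E$.

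\medskip\noindent\textbf{Step 3: independence.}
Suppose $\mathtt I\in\XX$. Let $K=\{(C_1,X_1),\dots,(C_k,X_k)\}$ be a nonempty set of claims with pairwise disjoint coalitions, and let $(Z_J)$ be a refinement system for it. Write $K_J$ for the set of claims indexed by $J$. We show by induction on $|J|$ that $Z_J\subseteq M(K_J)$.

For $|J|=1$, the two sets are equal. For $|J|\ge2$, we have $Z_J\subseteq T$, and $Z_J\subseteq Z_I\subseteq M(K_I)$ for all nonempty $I\subsetneq J$. Since $Z_J\in\N_{C_J}$, it is one of the sets whose union is $M(K_J)$.

By liveness, $M(K)\ne\emptyset$. Hence $\G$ is total, and so independent.

\medskip\noindent\textbf{Step 4: determinism.}
Suppose $\mathtt D\in\XX$. By $\sh$-determinism and closure under unions, $\N_\AG$ consists of all nonempty subsets of $T$. By Fact~\ref{fact:det}, $\G^d$ is an $\XX$-game with the required shared powers.
\end{proof}

\begin{proposition}\label{prop:poly}
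For every $\XX\in\ES$, we have $\Rep^\sh_\XX=\Fin^\sh_\XX$, and this set is decidable in polynomial time.
\end{proposition}

\begin{proof}
At a state with successor set $T\neq\emptyset$, the construction gives agent $i$ at most $|T|\,(1+\sum_{C\ni i}|\N_C|)$ actions.

On a finite frame, closure under unions can be tested on pairs, and decomposition can then be tested as cumulativity. The only other condition that needs an argument is $\sh$-independence. It holds exactly when all the sets $M(K)$ are nonempty. One direction is Step~3. For the other, the sets $M(K_J)$ themselves form a refinement system. An input of size $m$ has at most $(m+1)^n$ sets $K$ at each state, and $n$ is fixed.
\end{proof}

\subsection{Independence for fewer coalitions is not sufficient}

For alpha powers, independence for two coalitions implies independence for any number. This fails for shared powers.

\begin{proposition}
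For every $n\ge3$, there is a finite $\sh$-representative $\mathtt{SD}$-frame that is $(n-1)$-independent and does not $\sh$-represent any independent game frame.
\end{proposition}

\begin{proof}
Let $\ST=T=\{p_i,q_i\mid i\in\AG\}$. For $B\subsetneq\AG$, obtain $V_B$ from $T$ by removing all $p_j$ with $j\in B$, and by also removing $q_i$ if $B=\AG\setminus\{i\}$. At every state, put
\[
\N_C=\{V_B\mid B\subseteq C\}\quad(C\ne\AG),\qquad \N_\AG=\mathcal P(T)\setminus\{\emptyset\}.
\]
We have $V_\emptyset=T$ and $V_B\cup V_{B'}=V_{B\cap B'}$, and no $V_B$ is empty. So this is an $\sh$-representative $\mathtt{SD}$-frame.

\medskip\noindent\textbf{Claim 1.} The frame is $(n-1)$-independent.

Take powers of pairwise disjoint nonempty coalitions $C_1,\dots,C_k$, where $2\le k<n$. They have the form $V_{B_j}$ with $B_j\subseteq C_j$. Whenever $C_J\ne\AG$, put $Z_J=V_{\bigcup_{j\in J}B_j}$. These sets decrease as $J$ grows. If the coalitions do not cover $\AG$, we are done.

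Otherwise some $C_j$ has at least two members. Let $i$ be one of them. No $C_J$ equals $\AG\setminus\{i\}$, so $q_i$ belongs to all the sets chosen so far. Complete the system with $Z_{\{1,\dots,k\}}=\{q_i\}$.

\medskip\noindent\textbf{Claim 2.} The frame is not $n$-independent.

Suppose that $(Z_J)_{\emptyset\neq J\subseteq\AG}$ is a refinement system for the individual powers $V_{\{j\}}$, $j\in\AG$. The set $Z_{\AG\setminus\{i\}}$ omits every $p_j$ with $j\ne i$. So it is $V_{\AG\setminus\{i\}}$, and it omits $q_i$. As this holds for all $i$, we get $Z_\AG=\emptyset$, contrary to liveness.

Theorem~\ref{thm:shhave} now gives the result.
\end{proof}

\section{Representing private powers without assuming determinism}\label{sec:private}

We first characterize private powers in the classes $\epsilon$ and $\mathtt S$. We then show that independence makes representability NP-hard but leaves it decidable.

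\subsection{Private havingness and enoughness without independence}

\begin{definition}[$\pr$-representative frames]
A neighborhood frame is \textbf{$\pr$-representative} if it is cumulative, it satisfies the basic conditions, and $\N_i$ is closed under unions for every single agent $i$. It is \textbf{serial} if every $\N_C$ is nonempty.
\end{definition}

\begin{theorem}[Private representation theorem]\label{thm:pr}
A neighborhood frame $\pr$-represents a game frame if and only if it is $\pr$-representative. It $\pr$-represents a serial game frame if and only if it is $\pr$-representative and serial. In particular, $\Rep^\pr_\epsilon$ and $\Rep^\pr_{\mathtt S}$ are decidable in polynomial time.
\end{theorem}

\begin{proof}
\textbf{Havingness.} This follows from Fact~\ref{fact:basic}, since the private and shared powers of a single agent coincide. Seriality is immediate.

\medskip\noindent\textbf{Enoughness.} Fix a state. If all $\N_C$ are empty, use a void game. Otherwise let $\N_\emptyset=\{T\}$, and use the actions~\eqref{eq:actions}. The \emph{clean profile} of a claim $(C,X)$ is the one in which the members of $C$ play $(C,X)$ and all others play $*$. It endorses only that claim. Define
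\[
o(\sigma)=\begin{cases}
T&\text{if $\sigma$ endorses no claim},\\
X&\text{if $\sigma$ is the clean profile of $(C,X)$},\\
\emptyset&\text{otherwise.}
\end{cases}
\]
The successor set is $T$, so the game is serial. If all of $C$ play $(C,X)$, the only available extension is the clean profile. Hence $\N_C\subseteq\EF^\pr_C$ for all $C$.

Conversely, let $Y=\out_E(\prod_{i\in E}S_i)$ be a private power. We may assume $Y\ne T$, since $T\in\N_E$. Put $S_i=A_i$ for $i\notin E$, and let $S=\prod_{i\in\AG}S_i$. Every profile in $S$ endorses a claim, as $Y\neq T$. So $Y$ is the union of the sets $X$ over the claims $(C,X)$ whose clean profiles lie in $S$. Let $K$ be the set of these claims. It is nonempty.

Take $(C,X)\in K$. For $i\notin C$, we have $*\in S_i$. For $i\in C$, we have $*\notin S_i$, because changing the action of $i$ to $*$ in the clean profile gives a profile that endorses nothing. Thus all the claims in $K$ have the same coalition
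\[
C=\{i\mid *\notin S_i\}\subseteq E.
\]
If $|C|=1$, then $Y\in\N_C$ by closure under unions. Suppose $|C|\ge2$. If $K$ contained two claims, one member of $C$ could play the first, the other members the second, and all other agents $*$. This profile would lie in $S$ and endorse nothing. So $K$ has one element, and again $Y\in\N_C$. By cumulativity, $Y\in\N_E$.
\end{proof}

\subsection{Decidability and hardness with independence}

\begin{theorem}\label{thm:prind}
Let $\XX\in\{\mathtt I,\mathtt{SI}\}$.
\begin{enumerate}
\item $\Rep^\pr_\XX=\Fin^\pr_\XX$, and this set is decidable in nondeterministic time $m^{O(\log m)}$ on inputs of size $m$.
\item $\Rep^\pr_\XX$ is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(1)} A state at which all neighborhoods are empty is acceptable exactly when $\mathtt S\notin\XX$. At any other state, we must decide whether some total game $\G$ has the private powers $\N_C$.

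Suppose that it does. For each claim $(C,X)$, choose a private lottery of $C$ with outcome $X$. Let $L_i$ consist of $A_i$ and the sides for $i$ of the chosen lotteries. By Fact~\ref{fact:comp}, $\G[L]$ is total and has the same private powers, and each of them is now an actual power. Agent $i$ has at most $1+\sum_{C\ni i}|\N_C|$ actions.

The algorithm guesses a total game of this size and checks that each member of each $\N_C$ is an actual power of $C$. It remains to check that no private lottery of $C$ has its outcome outside $\N_C$.

Let $\prod_{j\in C}S_j$ be an inclusion-minimal lottery that does, and suppose $|S_i|=k\ge2$. For nonempty $R\subseteq S_i$, let $Y_R$ be the outcome after $S_i$ is replaced by $R$, so that $Y_R=\bigcup_{\alpha\in R}Y_{\{\alpha\}}$. By minimality, $Y_R\in\N_C$ for $R\ne S_i$. In particular, $Y_{S_i\setminus\{\alpha\}}\ne Y_{S_i}$ for every $\alpha\in S_i$, so each $Y_{\{\alpha\}}$ contains a state that lies in none of the others. The sets $Y_R$ are therefore pairwise distinct, and $2^k-2\le|\N_C|$.

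It thus suffices to inspect the lotteries whose sides have size at most $\log_2(|\N_C|+2)$. There are $m^{O(\log m)}$ of them.

\medskip\noindent\textbf{(2)} We reduce from $3$-colorability. Take a simple graph with vertex set $V\neq\emptyset$, and two distinct agents $a,b$. The state set $T$ consists of distinct elements $p^x_v$, $q^x_v$, and $r^x_{v,c}$, for $x\in\{a,b\}$, $v\in V$, and $c\in\{1,2,3\}$. Put
\[
P^x_{v,c}=\{p^x_v,\ q^x_v,\ r^x_{v,c}\}.
\]
Call $(v,c)$ and $(w,d)$ \emph{compatible} if $v=w$ implies $c=d$, and adjacency of $v$ and $w$ implies $c\ne d$. We describe powers by the sets of states that they \emph{exclude}. Let
\begin{align*}
F_\emptyset&=\{\emptyset\},\qquad F_x=\{\emptyset\}\cup\{\{p^x_v\}\mid v\in V\}\quad(x\in\{a,b\}),\\
F_{ab}&=F_a\cup F_b\cup\{P^x_{v,c}\mid \text{all }x,v,c\}\cup\{P^a_{v,c}\cup P^b_{w,d}\mid (v,c),(w,d)\text{ compatible}\}.
\end{align*}
At every state, put $\N_C=\{T\setminus Y\mid Y\in F_{C\cap\{a,b\}}\}$. This frame can be built in polynomial time.

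\medskip\noindent\emph{From a game to a coloring.} Suppose that an independent game has these private powers. For each $v$, choose an available action $\alpha_v$ from a lottery of $a$ that excludes $p^a_v$. Choose $\beta_w$ for $b$ in the same way. By independence, $(\alpha_v,\beta_w)$ is available. It excludes $p^a_v$ and $p^b_w$, so the set it excludes is
\[
P^a_{v,c(v,w)}\cup P^b_{w,d(v,w)}
\]
for some compatible $(v,c(v,w))$ and $(w,d(v,w))$.

If $c(v,w)\ne c(v,w')$, the lottery $\{\alpha_v\}\times\{\beta_w,\beta_{w'}\}$ excludes exactly $\{p^a_v,q^a_v\}$, which is not in $F_{ab}$. So $c$ depends only on $v$. Likewise, $d$ depends only on $w$. Compatibility now says that $c=d$ and that $c$ is a proper coloring.

\medskip\noindent\emph{From a coloring to a game.} Let $c$ be a proper coloring. Give both $a$ and $b$ the disjoint union of $V$ and $F_{ab}$ as their action set. Every other agent has one action, so $C$ has the same powers as $C\cap\{a,b\}$. For $v,w\in V$ and $Y,Y'\in F_{ab}$, let the profiles exclude the following sets:
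\begin{align*}
e(v,w)&=P^a_{v,c(v)}\cup P^b_{w,c(w)},& e(v,Y)&=\{p^a_v\},& e(Y,w)&=\{p^b_w\},\\
e(Y,Y)&=Y,& e(Y,Y')&=\emptyset\quad(Y\ne Y').
\end{align*}
None of these sets is $T$, so the game is total. A lottery excludes the intersection of the sets excluded by its members. The action $v$ of $a$ excludes $\{p^a_v\}$, and the action $Y$ excludes nothing. Hence $a$ has the required private powers, and so do $b$ and $\emptyset$.

Each $Y\in F_{ab}$ is excluded by the pair $(Y,Y)$. Conversely, consider a lottery $S_a\times S_b$. If one of its members excludes a set in $F_a\cup F_b$, so does the lottery, since $F_a\cup F_b$ is closed under subsets. Otherwise the lottery is a single pair $(Y,Y)$, or it is contained in $V\times V$. In the latter case, it excludes the union of two sets. The first is $P^a_{v,c(v)}$ if $S_a=\{v\}$, and is empty if $|S_a|\geq2$. The second depends on $S_b$ in the same way. In every case, the excluded set belongs to $F_{ab}$.
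\end{proof}

\section{Private representability is undecidable under determinism}\label{sec:undec}

A total deterministic game of two agents is a matrix of states. Its private powers tell us which sets of states fill a set of rows, a set of columns, or a submatrix. We show that these data can encode a tiling of the plane. We first recall the tiling problem, then give the encoding, and then draw the consequences.

\subsection{Domino systems}

A \textbf{domino system} is a triple $\mathcal D=(\Delta,R_h,R_v)$, where $\Delta$ is a finite nonempty set of tiles and $R_h,R_v\subseteq\Delta^2$. A \textbf{tiling} is a map $\tau:\mathbb Z^2\to\Delta$ such that, for all $i,j$,
\[
(\tau(i,j),\tau(i+1,j))\in R_h\qquad\text{and}\qquad(\tau(i,j),\tau(i,j+1))\in R_v.
\]
It is \textbf{periodic} if it has some period $p\ge1$ in both coordinates. By compactness, a tiling exists as soon as there is such a map on $\mathbb N^2$, and the systems without a tiling are recursively enumerable. We use the following theorem of Gurevich and Koryakov~\cite{GK72}, which strengthens Berger's~\cite{Ber66}; see also~\cite[Section~3.1]{BGG97}.

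\begin{fact}\label{fact:domino}
No decidable set of domino systems contains all systems with a periodic tiling and only systems with a tiling. In particular, the set of systems with a tiling is not recursively enumerable.
\end{fact}

Obtaining a grid as the product of two successor chains is standard in work on the classical decision problem~\cite{BGG97}. The task here is to do so with unordered sets of outcomes, and without assuming that any two actions can be played together.

\subsection{The neighborhood frames of a domino system}

Fix $\mathcal D$ and two distinct agents $a,b$. Let
\[
W=\mathbb Z_4\times\mathbb Z_4\times\Delta\times\{0,1\}.
\]
The state $(r,c,\delta,\ell)$ has \textbf{row type} $r$, \textbf{column type} $c$, \textbf{type} $(r,c)$, and \textbf{tile} $\delta$. It is \textbf{marked} if $\ell=1$. Types are computed modulo $4$.

\begin{definition}[Defects]
A \textbf{defect} is a set $\{z_1,z_2,z_3,z_4\}\subseteq W$ such that $z_1$ and $z_2$ are marked and, for some $r,c\in\{0,2\}$, one of the following holds. Here $\delta$ and $\delta'$ are the tiles of $z_3$ and $z_4$.
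\begin{itemize}
\item \textbf{Horizontal:} the types are, in order, $(r,r+1)$, $(r+2,r+1)$, $(r,c)$, $(r+2,c)$, and $(\delta,\delta')\notin R_h$.
\item \textbf{Vertical:} the types are, in order, $(c+1,c)$, $(c+1,c+2)$, $(r,c)$, $(r,c+2)$, and $(\delta,\delta')\notin R_v$.
\end{itemize}
\end{definition}

The four states of a defect have different types. \emph{Intuitively, rows and columns of even type are coordinates. A column of odd type links a row to its successor by two marked entries, and a row of odd type links two columns.}

\begin{definition}[$\mathcal D$-admissible frames]
A neighborhood frame on $W$ is \textbf{$\mathcal D$-admissible} if its neighborhoods are the same at all states, it satisfies liveness, $\N_\AG\ne\emptyset$, and the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item For $X\in\N_\AG$, the set of types occurring in $X$ is a product of two subsets of $\mathbb Z_4$.
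\item If the row type $r$ occurs in $X\in\N_{\AG\setminus\{b\}}$, then $X$ contains states of all four types $(r,c)$, including a marked state of type $(r,r+1)$.
\item If the column type $c$ occurs in $X\in\N_{\AG\setminus\{a\}}$, then $X$ contains states of all four types $(r,c)$, including a marked state of type $(c+1,c)$.
\item No member of $\N_\AG$ is a defect.
\end{enumerate}
\end{definition}

There are finitely many $\mathcal D$-admissible frames, and their list is computable from $\mathcal D$.

\begin{proposition}[From tilings to games]\label{prop:tiletogame}
If $\mathcal D$ has a tiling, some $\mathcal D$-admissible frame belongs to $\Rep^\pr_{\mathtt{SID}}$. If $\mathcal D$ has a periodic tiling, some $\mathcal D$-admissible frame belongs to $\Fin^\pr_{\mathtt{SID}}$.
\end{proposition}

\begin{proof}
Let $\tau$ be a tiling. Put $A_a=A_b=\mathbb Z$, or $A_a=A_b=\mathbb Z_{4p}$ if $\tau$ has period $p$. Give the other agents one action each. When $a$ plays $x$ and $b$ plays $y$, the only outcome is
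\[
f(x,y)=\bigl(x\bmod4,\ y\bmod4,\ \tau(\lfloor x/2\rfloor,\lfloor y/2\rfloor),\ \ell\bigr),
\]
where $\ell=1$ exactly when $x-y=\pm1$. Use this $\mathtt{SID}$-game at every state of $W$. We show that its private powers form an admissible frame.

The types occurring in the outcome of $S_a\times S_b$ form the product of $S_a\bmod4$ and $S_b\bmod 4$. This gives (A1). A power of $\AG\setminus\{b\}$ is the set of entries of some full rows. Row $x$ meets all column types, and $f(x,x+1)$ is marked. This gives (A2), and (A3) is symmetric.

For (A4), suppose that the outcome of $S_a\times S_b$ is a horizontal defect $\{z_1,\dots,z_4\}$ with parameters $r,c$. Choose $x,x'\in S_a$ with residues $r,r+2$, and $u,y\in S_b$ with residues $r+1,c$. The defect has only one state of each of its types, so
\[
f(x,u)=z_1,\quad f(x',u)=z_2,\quad f(x,y)=z_3,\quad f(x',y)=z_4.
\]
Since $z_1$ and $z_2$ are marked, $u=x\pm1$ and $x'=u\pm1$. The residues force $u=x+1$ and $x'=x+2$. The tiles of $z_3$ and $z_4$ are then horizontally consecutive in $\tau$, a contradiction. Vertical defects are excluded symmetrically.
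\end{proof}

\begin{proposition}[From games to tilings]\label{prop:gametotile}
If some $\mathcal D$-admissible frame belongs to $\Rep^\pr_{\mathtt D}$, then $\mathcal D$ has a tiling.
\end{proposition}

\begin{proof}
Take a deterministic local game whose private powers are the neighborhoods of an admissible frame. It is not void, so we can fix an available joint action $\rho$ of $\AG\setminus\{a,b\}$. Call $\alpha\in A_a$ a \emph{row} if $(\alpha,\rho)$ is available, and call $\beta\in A_b$ a \emph{column} if $(\beta,\rho)$ is available. Rows and columns exist.

Let $f(\alpha,\beta)$ be the unique outcome of $(\alpha,\beta,\rho)$, when there is one. The entries of a row form a member of $\N_{\AG\setminus\{b\}}$, and those of a column form a member of $\N_{\AG\setminus\{a\}}$. The entries of a submatrix form a member of $\N_\AG$, provided that there are any.

\medskip\noindent\textbf{Step 1: rows and columns have types.}
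Suppose that a row has entries of row types $r\ne r'$. By (A2), it has entries of types $(r,0)$ and $(r',1)$. These two entries form a $1\times2$ submatrix that violates (A1). So all entries of a row have the same row type, which we call the type of the row. Symmetrically, each column has a type. By (A2) and (A3), there are rows and columns of all four types.

\medskip\noindent\textbf{Step 2: every row meets every column.}
Let $\alpha$ be a row of type $r$, and let $\beta$ be a column of type $c$. By (A2) and (A3), there are a column $\beta'$ of type $c+1$ and a row $\alpha'$ of type $r+1$ such that $f(\alpha,\beta')$ and $f(\alpha',\beta)$ exist. The submatrix $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$ has entries of types $(r,c+1)$ and $(r+1,c)$. By (A1), it has one of type $(r,c)$. By Step~1, this can only be $f(\alpha,\beta)$.

\medskip\noindent\textbf{Step 3: two chains.}
Let $\alpha_0$ be a row of type $0$. Given a row $\alpha_i$ of even type $r$, use (A2) to choose a column $u_i$ of type $r+1$ with $f(\alpha_i,u_i)$ marked. Then use (A3) to choose a row $\alpha_{i+1}$ of type $r+2$ with $f(\alpha_{i+1},u_i)$ marked.

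Likewise, let $\beta_0$ be a column of type $0$. Given $\beta_j$ of even type $c$, choose a row $v_j$ of type $c+1$ and a column $\beta_{j+1}$ of type $c+2$ such that $f(v_j,\beta_j)$ and $f(v_j,\beta_{j+1})$ are marked.

\medskip\noindent\textbf{Step 4: the tiling.}
For $i,j\in\mathbb N$, let $\tau(i,j)$ be the tile of $f(\alpha_i,\beta_j)$, which exists by Step~2. If $(\tau(i,j),\tau(i+1,j))\notin R_h$, the entries of $\{\alpha_i,\alpha_{i+1}\}\times\{u_i,\beta_j\}$ form a horizontal defect. If $(\tau(i,j),\tau(i,j+1))\notin R_v$, the entries of $\{v_j,\alpha_i\}\times\{\beta_j,\beta_{j+1}\}$ form a vertical defect. Both contradict (A4). So $\mathcal D$ tiles $\mathbb N^2$, and hence $\mathbb Z^2$.
\end{proof}

\subsection{The undecidability theorem}

\begin{theorem}[Private undecidability theorem]\label{thm:undec}
Let $\XX\in\{\mathtt D,\mathtt{SD},\mathtt{ID},\mathtt{SID}\}$. For every fixed number $n\ge2$ of agents:
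\begin{enumerate}
\item $\Rep^\pr_\XX$ is not recursively enumerable.
\item $\Fin^\pr_\XX$ is undecidable. No computable function of the number of states bounds the number of actions needed for its members.
\item Some finite neighborhood frame $\pr$-represents a game $\mathtt{SID}$-frame, but no deterministic game frame with finitely many actions.
\end{enumerate}
\end{theorem}

\begin{proof}
For a set $R$ of finite frames, let $R^*$ be the set of domino systems that have an admissible frame in $R$. If $R$ is decidable or recursively enumerable, then so is $R^*$.

(1) Suppose $\Rep^\pr_{\mathtt{SID}}\subseteq R\subseteq\Rep^\pr_{\mathtt D}$. By Propositions~\ref{prop:tiletogame} and~\ref{prop:gametotile}, $R^*$ is the set of systems with a tiling. By Fact~\ref{fact:domino}, $R$ is not recursively enumerable. This applies to $R=\Rep^\pr_\XX$.

(2) By the same propositions, $(\Fin^\pr_\XX)^*$ contains all systems with a periodic tiling and only systems with a tiling. So $\Fin^\pr_\XX$ is undecidable. A computable bound would decide it by exhaustive search.

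(3) Otherwise the argument for (1) would apply to $R=\Fin^\pr_{\mathtt D}$. But this set is recursively enumerable, since we can list the finite deterministic game frames and compute their powers.
\end{proof}

\paragraph{Remarks.}
For the pure actions of two agents, finitely many states never require infinitely many actions~\cite{CJA26a}. Item (3) shows that private randomization destroys this property. The difficulty lies in recording the grand coalition: by Fact~\ref{fact:det}, determinism places no additional constraint on the private powers of the other coalitions.

\section{Socially Friendly Coalition Logic with mixed actions}\label{sec:logic}

We now apply the preceding constructions to the language of Goranko and Enqvist~\cite{GE18}. Its formulas are built from atoms and $\top$ by Boolean connectives and the operators $[C](\phi;\psi_1,\dots,\psi_k)$, where $k\ge0$. An \textbf{$\XX$-model} is a game $\XX$-frame with a valuation.

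For $\kappa\in\{\sh,\pr\}$, the \textbf{$\kappa$-semantics} makes $[C](\phi;\psi_1,\dots,\psi_k)$ true at $s$ if there is $X\in\EF^\kappa_C(s)$ such that $\phi$ holds throughout $X$ and each $\psi_j$ holds somewhere in $X$. Thus $C$ has a lottery that guarantees $\phi$ and leaves each $\psi_j$ a chance.

\begin{theorem}\label{thm:logic}
Fix $n\ge2$ agents, $\XX\in\ES$, and $\kappa\in\{\sh,\pr\}$. If $\kappa=\pr$ and $\mathtt D\in\XX$, then satisfiability over $\XX$-models under the $\kappa$-semantics is undecidable, already for formulas of modal depth one. In all other cases, it is PSPACE-complete.
\end{theorem}

The upper bound uses the standard recursion on small one-step models; see~\cite{SP08}. The small models are supplied by Fact~\ref{fact:comp}.

\begin{proof}
\textbf{Undecidability.}
Given $\mathcal D$, take an atom $p_t$ for each $t\in W$, and let $\mu$ say that exactly one of these atoms holds. For a nonempty $X=\{t_1,\dots,t_k\}\subseteq W$, put
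\[
\theta_{C,X}=[C](p_{t_1}\vee\dots\vee p_{t_k};\ p_{t_1},\dots,p_{t_k}).
\]
For an admissible frame, let $\chi$ be the conjunction of $[\emptyset](\mu;)$, all $\theta_{C,X}$ with $X\in\N_C$, and all $\neg\theta_{C,X}$ with $\emptyset\ne X\notin\N_C$.

If the frame is in $\Rep^\pr_{\mathtt{SID}}$, we satisfy $\chi$ by making each $p_t$ true only at $t$. Conversely, suppose that $\chi$ holds at a state of a deterministic model. In the local game there, replace each successor by the unique $t$ such that it satisfies $p_t$. The result is a deterministic game over $W$. Its private powers are the images of the old ones, and by $\chi$ these are exactly the $\N_C$. So the frame is in $\Rep^\pr_{\mathtt D}$.

By Propositions~\ref{prop:tiletogame} and~\ref{prop:gametotile}, the disjunction of these finitely many formulas $\chi$ is satisfiable exactly when $\mathcal D$ has a tiling.

\medskip\noindent\textbf{PSPACE-hardness.}
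The formula $[\emptyset](\top;\phi)$ says that some successor satisfies $\phi$. Every Kripke frame is the successor relation of a game $\mathtt{ID}$-frame: let one agent choose the successor, and use a void game where there is none. This game frame is serial if the relation is. So satisfiability in $\mathsf K$, or in $\mathsf{KD}$ when $\mathtt S\in\XX$, reduces to our problem. Both are PSPACE-hard, since Ladner~\cite{Lad77} proved this for every normal modal logic between $\mathsf K$ and $\mathsf{S4}$.

\medskip\noindent\textbf{Membership in PSPACE when $\mathtt D\notin\XX$.}
We allow repeated subformulas of the input to be stored only once. Let $\Phi_d$ be the set of its subformulas of modal depth at most $d$. A \emph{$d$-type} is the set of members of $\Phi_d$ that are true at some state of some $\XX$-model. It suffices to recognize $d$-types in polynomial space. For $d=0$, this is a Boolean check.

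For $d\ge1$, we claim that $\Gamma\subseteq\Phi_d$ is a $d$-type if and only if it respects the Boolean connectives and there is an $\XX$-game of polynomial size such that:
\begin{itemize}
\item its successors are $(d-1)$-types;
\item if truth at a successor is read as membership, the formulas $[C](\cdots)$ of $\Phi_d$ that the game makes true are exactly those in $\Gamma$.
\end{itemize}
Given such a game, take the disjoint union of models realizing its successors. Add a new state that carries the game and the atoms of $\Gamma$. This state realizes $\Gamma$.

Conversely, let $\Gamma$ be realized at a state with local game $\G$. If $\G$ is void, use a void game with one action per agent. Otherwise delete the unavailable individual actions, so that $\G$ is total if $\mathtt I\in\XX$. For each $[C](\phi;\psi_1,\dots,\psi_k)\in\Gamma$, choose a witnessing lottery. If $\kappa=\sh$, it can be chosen to have at most $k+1$ members, and we regard each member as a private lottery with singleton sides.

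Let $L_i$ consist of $A_i$ and the sides for $i$ of all these private lotteries. By Fact~\ref{fact:comp}, $\G[L]$ retains the witnessing powers and has no new $\kappa$-powers. So it makes the same modal formulas of $\Phi_d$ true. As $n$ is fixed, it has polynomially many profiles.

Now shrink the outcome of each profile. For every $\phi\in\Phi_{d-1}$, keep one state satisfying $\phi$ and one falsifying it, where these exist. This does not change whether the outcome of a lottery is nonempty, contains a $\phi$-state, or contains a $\neg\phi$-state. It also preserves seriality and totality. Replacing the remaining states by their $(d-1)$-types proves the claim.

We can run through all games of this size, and all their lotteries, in polynomial space. Their successors are tested recursively, and the depth of the recursion is at most the modal depth of the input.

\medskip\noindent\textbf{Membership in PSPACE when $\kappa=\sh$ and $\mathtt D\in\XX$.}
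In a deterministic game, the shared powers of $\AG$ are all the nonempty sets of successors. Hence
\[
[\AG](\phi;\psi_1,\dots,\psi_k)\ \leftrightarrow\ [\emptyset](\top;\phi,\phi\wedge\psi_1,\dots,\phi\wedge\psi_k)
\]
is valid over $\XX$-models. Use it to eliminate $[\AG]$. The result has polynomial size when repeated subformulas are stored once. By Fact~\ref{fact:det}, applied at every state, a formula without $[\AG]$ is satisfiable over $\XX$-models exactly when it is satisfiable after $\mathtt D$ is dropped from $\XX$. The previous case now applies.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

For mixed actions, what decides whether actual powers have simple laws is the source of randomness, and the classification is the same for every number of agents from two on. With shared randomness, a set that contains a power of a coalition contains a largest one. The powers of disjoint coalitions can then be combined canonically, which gives a representation theorem in all eight classes. With private randomness, the choices made in combining powers constrain one another. Independence makes these constraints NP-hard, and determinism makes them undecidable.

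Two questions remain. Theorem~\ref{thm:prind} leaves a gap between NP-hardness and nondeterministic quasi-polynomial time. We have also not given axiomatizations for the twelve decidable cases of Theorem~\ref{thm:logic}. For ten of them, Theorems~\ref{thm:shhave}--\ref{thm:pr} reduce that task to one about neighborhood frames.

\end{document}
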